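\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\bE}{\mbox{\boldmath $E$}}
\newcommand{\calN}{{\cal N}}

\begin{document}

\title{Coding for the Zeta Distribution:\\ Short Proofs of the Redundancy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-part code that describes a positive integer $x$ by a Golomb
codeword for $\lfloor\log_2x\rfloor$ and then the remaining binary digits of $x$.
Merhav proved that, under the zeta distribution $P_\beta(x)\propto x^{-\beta}$ and
with the Golomb parameter matched to $\beta$, its expected redundancy stays bounded
as $\beta\downarrow1$: it is less than $3.7$ bits for $1<\beta\le2$, with limit
superior at most $2.17$ bits. We give a two-line proof of a stronger statement. For
every $\beta>1$, with Golomb parameter $\lceil1/(\beta-1)\rceil$, the codeword of
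every $x$ is shorter than $-\log_2P_\beta(x)+2$. We also recover his separate
estimates for the two parts of the code, and shorten the proofs of two companion
results. For the best $\zeta_k$ code of Boldi and Vigna, a geometric series improves
his lower bound and shows that the redundancy is asymptotic to
$\sqrt{2/((\beta-1)\ln2)}$ as $\beta\downarrow1$. For parameter sets with infimum
$1$, a known tightness argument shows that the minimax redundancy and regret are
infinite.
\end{abstract}

\section{Introduction}

Data compression algorithms often have to describe integers for which no upper bound
is available, such as gaps, ranks and match lengths. A standard heavy-tailed model
for such data is the zeta distribution,
\begin{equation}
P_\beta(x)=\frac{x^{-\beta}}{\zeta(\beta)},\qquad
\zeta(\beta)=\sum_{x=1}^\infty x^{-\beta},\qquad\beta>1,
\end{equation}
on $\calN=\{1,2,\ldots\}$. Its entropy diverges as $\beta\downarrow1$, and one would
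like a simple code that follows the entropy to within a constant in this limit.

Merhav \cite{Merhav26}, who interprets $\beta=1$ as the critical point of a Hagedorn
system, showed that a two-part code does so. The code sends the scale
$\lfloor\log x\rfloor$ by a Golomb code \cite{Golomb66} with parameter $m$, and the
offset of $x$ within its dyadic block in plain binary (here and below,
$\log=\log_2$). For $m=1$ this is the $\gamma$ code of Elias \cite{Elias75}, and for
$m$ a power of two it is essentially a $\pi$ code of Apostolico and Drovandi
\cite{AD09}. Other structured codes for power laws are due to Boldi and Vigna
\cite{BV05} and to Baer \cite{Baer06}. The leading result of \cite{Merhav26},
Proposition~1 there, says that for every $\beta>1$, with
$m=\lceil1/(\beta-1)\rceil$ or with the best $m$, the expected redundancy is less
than
\begin{equation}
\label{oldbound}
\log(4\beta)+\log\frac{(1+2^\beta)^2}{2^{\beta+2}}.
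\end{equation}
The first summand bounds the loss on the scale, and the second bounds the loss on
the offset in each block. The proof, which is the only one we know of, splits the
redundancy by the chain rule, estimates the law of the scale and compares it with
the law implied by the Golomb code, and treats the offset by a second-moment
argument.

Our main purpose is to give a simpler proof of this result. We also treat the two
negative results that accompany it in \cite{Merhav26}.
\begin{enumerate}
\item \emph{Bounded redundancy, codeword by codeword} (Sec.~4, Proposition~1).
Let $\beta>1$, $m=\lceil1/(\beta-1)\rceil$, $b=\lceil\log m\rceil$ and
$k=\lfloor\log x\rfloor$. Since $1/m\le\beta-1$ and
$2^{b-1}<\max\{1,1/(\beta-1)\}<\zeta(\beta)$, the codeword of $x$ has length at most
\begin{equation}
\label{intro}
k+\frac km+1+b<\beta\log x+\log\zeta(\beta)+2=-\log P_\beta(x)+2.
\end{equation}
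This is the entire proof of the redundancy bound, and the constant $2$ is smaller
than (\ref{oldbound}) for every $\beta>1$. The separate estimates for the scale and
the offset are not needed for it. We prove them too, so that the proposition of
\cite{Merhav26} is recovered in full.

\item \emph{The redundancy of the best $\zeta_k$ code} (Sec.~4, Proposition~2).
In \cite{Merhav26} this redundancy is shown to be $\Omega((\beta-1)^{-1/2})$ as
$\beta\downarrow1$, by means of the chain rule, data processing over octaves, a
maximum-entropy bound and a case distinction on $k$. We bound the mean length by a
geometric series instead. The resulting lower bound is stronger, holds for all
$\beta>1$, and has the correct leading constant as $\beta\downarrow1$.

\item \emph{No universal code at the critical point} (Sec.~3).
For parameter sets with infimum $1$, it is proved in \cite{Merhav26} that the
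minimax regret is infinite, by an expansion of the Shtarkov sum, and that the
minimax redundancy is infinite, by a packing construction. Both facts follow at
once from $\zeta(\beta)\to\infty$.
\end{enumerate}

The choice of $m$, and the idea of bounding a divergence by the largest likelihood
ratio, are taken from Merhav's treatment of the scale. The saving in (\ref{intro})
comes from making the comparison for $x$ itself, where the probability is explicit
and the offset costs nothing extra. Also closely related is Baer's result
\cite{Baer08} that the Golomb code with parameter $\lceil-1/\log\theta\rceil$
minimizes the maximal pointwise redundancy for a geometric law of ratio $\theta$.
At $\theta=2^{1-\beta}$ this is the same parameter. None of the proofs below relies
on a result of these papers. We do not revisit the thermodynamic, large-deviations
or Jeffreys-integral calculations of \cite{Merhav26}.

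\section{Background and Notation}

Throughout, $\beta>1$, $\lambda=\beta-1$, and $X$ has the law $P_\beta$. Entropies
and Kullback--Leibler divergences are in bits. The entropy
\begin{equation}
\label{entropy}
H(X)=\bE[-\log P_\beta(X)]=\beta\,\bE[\log X]+\log\zeta(\beta)
\end{equation}
is finite because $\sum_xx^{-\beta}\log x$ converges. The expected redundancy of a
code with length function $\ell$ is $\bE[\ell(X)]-H(X)$.

All that we need about the zeta function comes from comparing sums with
$\int u^{-\beta}\,\mbox{d}u$:
\begin{equation}
\label{integral}
\sum_{x\ge n}x^{-\beta}>\frac{n^{-\lambda}}{\lambda}\quad(n\in\calN),\qquad
\max\Bigl\{1,\frac1\lambda\Bigr\}<\zeta(\beta)<1+\frac1\lambda=\frac\beta\lambda.
\end{equation}

The codes of Sec.~4 are built from two components. The \emph{unary} code describes
an integer $j\ge0$ in $j+1$ bits. The \emph{minimal binary} code describes one of
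$n$ values, using $\lceil\log n\rceil-1$ bits for the first $2^{\lceil\log n\rceil}-n$
values and $\lceil\log n\rceil$ bits for the rest. Its lengths therefore lie between
$\lfloor\log n\rfloor$ and $\lceil\log n\rceil$.

\section{Universal Coding at the Critical Point}

We first show why a code of bounded redundancy must depend on $\beta$. For
$S\subseteq(1,\infty)$ and a sample size $N$, the minimax redundancy and regret are
\begin{equation}
R_N^{\rm red}(S)=\inf_Q\sup_{\beta\in S}D(P_\beta^{\otimes N}\|Q),\qquad
R_N^{\rm reg}(S)=\inf_Q\sup_{\beta\in S}\sup_{x^N}
\log\frac{P_\beta^{\otimes N}(x^N)}{Q(x^N)},
\end{equation}
where $Q$ ranges over probability distributions on $\calN^N$. Bounding a mean by a
supremum gives $R_N^{\rm red}(S)\le R_N^{\rm reg}(S)$.

It is known that a family with finite minimax redundancy must be tight; see Hosseini
and Santhanam \cite[Lemma~1]{HS14}, and also Haussler \cite{Haussler97}. We merely
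point out that this principle applies here, because the mass of $P_\beta$ escapes to
infinity. For completeness we give the argument, using the same two-set inequality
as \cite{Merhav26}.

\medskip
\noindent{\em Claim:} For every $N\ge1$ and every $Q$,
$D(P_\beta^{\otimes N}\|Q)\to\infty$ as $\beta\downarrow1$. Hence
$R_N^{\rm red}(S)=R_N^{\rm reg}(S)=\infty$ whenever $\inf S=1$.

\medskip
\noindent{\em Proof.} Fix $n$, and let $p$ and $q_n$ be the probabilities of the
event $\{x_1>n\}$ under $P_\beta^{\otimes N}$ and $Q$, respectively. By the log-sum
inequality,
\begin{equation}
D(P_\beta^{\otimes N}\|Q)\ge p\log\frac p{q_n}+(1-p)\log\frac{1-p}{1-q_n}
\ge p\log\frac1{q_n}-1.
\end{equation}
As $\beta\downarrow1$, $p\ge1-n/\zeta(\beta)\to1$, so the limit inferior of the
divergence is at least $\log(1/q_n)-1$. Now let $n\to\infty$, so that $q_n\to0$.
$\Box$

\section{Practical Codes for the Zeta Distribution}

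\noindent{\bf Main message.} The ideal length $-\log P_\beta(x)$ is an affine function
of $\log x$, with slope $\beta$ and intercept $\log\zeta(\beta)$. The two-part code
has slope $1+1/m$ and an overhead of about $\log m$, so the single choice
$m\approx1/\lambda$ matches both. The $\zeta_k$ code has slope $1+1/k$, but near
$\beta=1$ its mean overhead is about $k/2$, so no choice of $k$ matches both. The two
propositions below make this precise. They are numbered as their counterparts in
\cite{Merhav26} and are proved in Appendix~A.

\medskip
Fix an integer $m\ge1$. For $x\in\calN$, let $k=\lfloor\log x\rfloor$. The two-part
codeword of $x$ consists of the following.
\begin{enumerate}
\item \textbf{The scale.} The Golomb codeword of $k$, that is, $\lfloor k/m\rfloor$ in
unary and then $k\bmod m$ in the minimal binary code for $m$ values. Its length is
denoted by $\ell_G(k;m)$.
\item \textbf{The offset.} The number $x-2^k$, written in $k$ bits.
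\end{enumerate}
The total length is thus
\begin{equation}
\label{length}
\ell_m(x)=k+\ell_G(k;m)\le k+\frac km+1+\lceil\log m\rceil.
\end{equation}
Let $K=\lfloor\log X\rfloor$ and $\Delta(m)=\bE[\ell_G(K;m)]-H(K)$, and let $U_k$ be
the uniform law on the block $\{2^k,\ldots,2^{k+1}-1\}$. Put
$m_*=\lceil1/\lambda\rceil$, and let $m(\beta)$ be a minimizer of $\bE[\ell_G(K;m)]$.
One exists because $\ell_G(k;m)\ge\log m$, and it also minimizes $\Delta(m)$ and
$\bE[\ell_m(X)]$.

\medskip
\noindent{\bf Proposition 1.} {\em For every $\beta>1$ and every $x\in\calN$,
\begin{equation}
\label{pointwise}
\ell_{m_*}(x)<-\log P_\beta(x)+2.
\end{equation}
Consequently, both for $m=m_*$ and for $m=m(\beta)$,
\begin{equation}
\label{expected}
\bE[\ell_m(X)]-H(X)<2\qquad\mbox{and}\qquad\Delta(m)<2.
\end{equation}
Moreover, for every $k\ge0$,
\begin{equation}
\label{offset}
D(P_{X|K=k}\|U_k)\le\log\frac{(1+2^\beta)^2}{2^{\beta+2}}.
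\end{equation}}

Since $2<\log(4\beta)$ and the right side of (\ref{offset}) is non-negative, this
contains every assertion of \cite[Proposition~1]{Merhav26}: the bound
$\Delta(m)<\log(4\beta)$, the bound (\ref{offset}), the total (\ref{oldbound}), and the
constants $3.7$ and $2.17$. We do not claim that $2$ is the best constant. The
expected redundancies computed in \cite{Merhav26} near $\beta=1$ are about $0.06$ bits.

We turn to the $\zeta_k$ codes \cite{BV05}, where $k\ge1$ now denotes the parameter
of the code. Suppose that $x$ has $J=J(x)$ digits in base $2^k$, that is,
$2^{(J-1)k}\le x<2^{Jk}$. The code sends $J-1$ in unary, and then the position of $x$
in this range in minimal binary. The size of the range lies between $2^{Jk-1}$ and
$2^{Jk}$, so
\begin{equation}
\label{zetalength}
(k+1)J(x)-1\le\ell_{\zeta_k}(x)\le(k+1)J(x).
\end{equation}
Let $R_k(\beta)=\bE[\ell_{\zeta_k}(X)]-H(X)$.

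\medskip
\noindent{\bf Proposition 2.} {\em Let $M=1/(\beta(\beta-1)\ln2)$. For every
$\beta>1$ and every $k\ge1$,
\begin{equation}
\label{zetalower}
R_k(\beta)\ge\sqrt{2M}-\log\frac{e^2\beta}{\beta-1}-\frac12.
\end{equation}
The leading term is exact: as $\beta\downarrow1$,
\begin{equation}
\label{zetaasymp}
\min_{k\ge1}R_k(\beta)\sim\sqrt{\frac2{(\beta-1)\ln2}}.
\end{equation}}

For comparison, \cite[Proposition~2]{Merhav26} assumes that
$L_0:=(1-2\lambda)/(4\lambda\ln2)\ge6$, and its lower bound is the minimum of
$B:=\sqrt{2L_0}-\log(eL_0)-\frac32$ and a second expression. The assumption forces
$\lambda<0.1$, so that $\beta\ln2\le1-2\lambda\le1/\beta$, or equivalently,
$\beta/\lambda\le4L_0\le M$. The right side of (\ref{zetalower}) is then at least
\begin{equation}
2\sqrt{2L_0}-\log(4e^2L_0)-\frac12=B+\sqrt{2L_0}-\log(2e)>B.
\end{equation}
Thus (\ref{zetalower}) implies that proposition. At $\beta=1.001$ it gives more than
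$40$ bits, where \cite{Merhav26} reports a lower bound of about $15$ bits and a
computed value of about $43$ bits.

\section{Summary and Outlook}

The two-part code has bounded redundancy because, with
$m=\lceil1/(\beta-1)\rceil$, no codeword exceeds its ideal length by as much as two
bits. This can be read off the length function, without decomposing the entropy.
Working with lengths also determines the leading asymptotics of the best $\zeta_k$
code as $\beta\downarrow1$, and the failure of universal coding in that limit reduces
to a lack of tightness. It would be interesting to have an equally short argument
for an expected-redundancy bound close to the small values computed in
\cite{Merhav26}.

\section*{Appendix A}

\noindent{\it Proofs of Propositions 1 and 2}

\medskip
\noindent{\em Proof of Proposition~1.} {\em Redundancy.} Let
$b=\lceil\log m_*\rceil$. Either $b=0$, or $2^{b-1}$ is an integer smaller than
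$\lceil1/\lambda\rceil$ and hence smaller than $1/\lambda$. In both cases
$2^{b-1}<\zeta(\beta)$, by (\ref{integral}). As $1+1/m_*\le\beta$ and $k\le\log x$,
(\ref{length}) gives
\begin{equation}
\ell_{m_*}(x)\le\beta\log x+1+b<\beta\log x+\log\zeta(\beta)+2,
\end{equation}
which is (\ref{pointwise}). Its expectation is the first inequality of
(\ref{expected}) for $m_*$.

{\em Scale.} By (\ref{pointwise}), each of the $2^k$ integers of block $k$ has
probability less than $2^{2-k-\ell_G(k;m_*)}$. Hence
$\ell_G(k;m_*)<-\log\Pr\{K=k\}+2$, and averaging gives $\Delta(m_*)<2$. Both
inequalities of (\ref{expected}) pass to $m(\beta)$ by minimality.

{\em Offset.} The estimate in \cite{Merhav26} amounts to the Kantorovich inequality,
and we use the familiar proof of that inequality by arithmetic and geometric means.
Write $D=D(P_{X|K=k}\|U_k)$, $f=P_{X|K=k}/U_k$ and $c=2^{\beta/2}$. Since
$f(x)\propto x^{-\beta}$ varies by a factor of at most $c^2$ on the block, there is
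an $a>0$ with $1/c\le f/a\le c$, and so $f/a+a/f\le c+1/c$. Under $P_{X|K=k}$, the mean
of $1/f$ is $1$, and the mean of $f$ is at least $2^D$ by Jensen's inequality. Thus
\begin{equation}
c+\frac1c\ge\frac{2^D}a+a\ge2\cdot2^{D/2},
\end{equation}
and squaring gives (\ref{offset}). $\Box$

\medskip
\noindent{\em Proof of Proposition~2.} For every $n\in\calN$,
\begin{equation}
\label{tail}
\frac{n^{-\lambda}}\beta\le\Pr\{X\ge n\}\le n^{-\lambda}.
\end{equation}
The left inequality follows from (\ref{integral}). For the right one, group the
terms in runs of $n$:
$\sum_{x\ge n}x^{-\beta}\le\sum_{j\ge1}n(jn)^{-\beta}=n^{-\lambda}\zeta(\beta)$.

{\em Lower bound.} By (\ref{tail}),
$\bE[\log X]=\int_0^\infty\Pr\{X\ge\lceil2^s\rceil\}\,\mbox{d}s\le1/(\lambda\ln2)=\beta M$.
Since $(\beta^2-1)M=(1+1/\beta)\log e\le2\log e$, (\ref{entropy}) and (\ref{integral})
yield
\begin{equation}
\label{Hupper}
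H(X)\le\beta^2M+\log\frac\beta\lambda\le M+\log\frac{e^2\beta}\lambda.
\end{equation}
Next, put $u=\lambda k\ln2=k/(\beta M)$. We have $1/(e^u-1)\ge1/u-1/2$, which is a
rearrangement of $\tanh(u/2)\le u/2$. Hence, by (\ref{tail}),
\begin{equation}
\label{digits}
\bE[J(X)]=1+\sum_{j\ge1}\Pr\{X\ge2^{jk}\}\ge1+\frac1{\beta(e^u-1)}
\ge\frac Mk+\frac12.
\end{equation}
Now (\ref{zetalength}) gives
\begin{equation}
\bE[\ell_{\zeta_k}(X)]\ge M+\frac Mk+\frac k2-\frac12\ge M+\sqrt{2M}-\frac12,
\end{equation}
and subtracting (\ref{Hupper}) proves (\ref{zetalower}).

{\em Sharpness} (not needed for the statement in \cite{Merhav26}). Let
$\beta\downarrow1$ and take $k=\lceil\sqrt{2M}\rceil$, a choice in agreement with the
numerical optimum reported there. Then $ku$ and $\lambda M$ are bounded. Using the
upper bound of (\ref{tail}) in the sum in (\ref{digits}), we get
$\bE[J(X)]\le1/(1-e^{-u})=1/u+1/2+O(u)$, and so
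\begin{equation}
\bE[\ell_{\zeta_k}(X)]\le(k+1)\Bigl(\frac{\beta M}k+\frac12+O(u)\Bigr)
=M+\sqrt{2M}+O(1).
\end{equation}
The lower bound of (\ref{tail}), with $\lceil2^s\rceil\le2^{s+1}$, gives
\begin{equation}
H(X)\ge\beta\,\bE[\log X]\ge\frac{2^{-\lambda}}{\lambda\ln2}\ge\beta M-1\ge M-1.
\end{equation}
Hence $R_k(\beta)\le\sqrt{2M}+O(1)$, which together with (\ref{zetalower}) proves
(\ref{zetaasymp}). $\Box$

\end{document}
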